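# VARIABLE SELECTION FOR THE BAYES RULE: MINIMAX RATES AND THE COST OF DISCARDING VARIABLES

Claude

*Autonomous unpublished manuscript*

**Abstract:** A variable can affect the conditional probability of a class without affecting the Bayes rule. We determine the consequences of this distinction for nonparametric classification in fixed dimension. Suppose that the conditional probability has Hölder smoothness $\beta>1$ and depends on $p_0$ unknown variables, and that the decision boundary is regular and depends on $s$ of them. The covariate density is bounded below but need not be smooth. We show that the minimax excess risk is $n^{-2\gamma+o(1)}$, where

$$\gamma=\min\Big\{\frac{\beta}{2\beta+s},\ \frac{\beta}{3\beta+s-1}\Big(1+\frac{\beta-1}{p_0}\Big)\Big\}.$$

For $s\ge2$, the critical signal strength for exact recovery of the variables in the Bayes rule is $n^{-\gamma(1-1/\beta)+o(1)}$. Thus up to $2\beta$ variables that act only on the conditional probability leave both exponents unchanged, and each further one lowers them. When $p_0>s$, every classifier trained only on the variables of the Bayes rule loses a power of $n$, even if these variables are known. The optimal procedure uses estimated derivatives to carry nearby labels onto a candidate boundary.

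**Key words and phrases:** Bayes rule, classification, decision boundary, derivative estimation, minimax rate, variable selection.

## 1. Introduction

Consider a label $y\in\{-1,1\}$ and covariates $\mathbf x=(x^1,\dots,x^p)\in\mathcal X=[0,1]^p$, with conditional probability $\eta(\mathbf x)=P(y=1\mid\mathbf x)$ and Bayes rule $f_{Bayes}=\mathrm{sign}(2\eta-1)$. Two sets of variables can be called informative: the set $\mathcal A^*$ on which $\eta$ depends, and the set $\mathcal B^*\subset\mathcal A^*$ on which $f_{Bayes}$ depends. They differ when a variable changes how noisy the label is, but not which label is more likely. He, Lv and Wang (2020) seek the variables of the Bayes rule without a model for $\eta$, and they refit a classifier on the variables selected. Their formal target is $\mathcal A^*$, whereas the pointwise minimizer of their hinge risk is the Bayes rule itself (Lin (2002)). This raises two questions. When can $\mathcal B^*$ be recovered? Once it is known, should the other variables be discarded?

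Derivative-based selection (Rosasco et al. (2013); He, Wang and Lv (2021)) and the minimax theory of Comminges and Dalalyan (2012) concern the variables of a regression function, which here form $\mathcal A^*$. Features specific to the decision rule are studied by Lee and Landgrebe (1993), Cook and Yin (2001) and Nilsson et al. (2007). For prediction, two classical rates are relevant when the margin exponent is one. Smoothness of $\eta$ in $p_0$ variables gives the excess risk $n^{-2\beta/(2\beta+p_0)}$ (Audibert and Tsybakov (2007)). Smoothness of a boundary in $s$ variables gives $n^{-2\beta/(3\beta+s-1)}$ (Mammen and Tsybakov (1999); Tsybakov (2004)), and Hu et al. (2022) develop this second approach for deep networks. A linear boundary can be located at the rate $n^{-1/3}$ (Kim and Pollard (1990)). The faster rates of Horowitz (1992) and Feng, Ning and Zhao (2019) assume smooth covariate densities. Gao and Xu (2022) find dimension-dependent rates for a particular two-stage estimator, which they illustrate under a uniform design.

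In this paper, we find the minimax exponents when $|\mathcal B^*|\le s$, $|\mathcal A^*|\le p_0$, both sets are unknown, and the covariate distribution has no smoothness. They are governed by

$$\gamma=\gamma(s,p_0)=\frac{\beta}{3\beta+s-1}\Big(1+\frac{\beta-1}{d}\Big),\qquad d=\max(p_0,\,2\beta+s),\tag{1.1}$$

which is the quantity in the abstract. One procedure attains the optimal exponent for both classification and exact selection.

The results have three main consequences. First, whenever $p_0>s$, the rate $n^{-2\gamma}$ is faster than both classical rates by a power of $n$. It has a phase transition at $p_0-s=2\beta$. Second, refitting on $\mathcal B^*$ is suboptimal however well the selection is done. The variables in $\mathcal A^*\setminus\mathcal B^*$ are needed for training, although they are not needed for prediction. Third, the cube-root rate for a linear boundary can be improved in every fixed dimension without smoothness of the design, and we determine by how much.

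Section 2 describes the procedure, and Section 3 states the upper and lower bounds. Section 4 gives examples, and Section 5 discusses limitations. All proofs are in the Appendix.

## 2. Proposed Methodology

### 2.1. Two kinds of informative variables

Write $g=2\eta-1$, and let $\Gamma=\{g=0\}$ be the decision boundary. Following the idea of Lee and Landgrebe (1993), we examine the gradient on $\Gamma$ only. Define

$$\theta_l=\max_{\mathbf x\in\Gamma}|\partial_lg(\mathbf x)|,\qquad \mathcal B^*=\{l:\theta_l>0\},\qquad \mathcal A^*=\{l:\partial_lg\not\equiv0\},$$

with $\theta_l=0$ if $\Gamma$ is empty. Under our assumptions, $\mathcal B^*$ is exactly the set of variables on which $\mathrm{sign}(g)$ depends (Lemma 1). We call the variables in $\mathcal A^*\setminus\mathcal B^*$ *auxiliary*. If $\rho_{\mathbf x}$ is the law of $\mathbf x$, the excess misclassification risk of a classifier $f$ is

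$$\mathcal R(f)=\int|g|\,I\{f\ne\mathrm{sign}(g)\}\,d\rho_{\mathbf x}.$$

The procedure takes as inputs $s$, $p_0$, and the constants $\beta,\kappa,L,c_0$ of Section 3. Let $m=\lceil\beta\rceil-1$, and set

$$\epsilon=n^{-\gamma},\qquad h=\epsilon^{1/\beta},\qquad r=n^{-1/d},\qquad b=\epsilon\, r^{1-\beta},\qquad \Lambda=\exp\{(\log n)^{2/3}\}.$$

The factor $\Lambda=n^{o(1)}$ absorbs lower-order terms. By (1.1),

$$nbh^{s-1}\epsilon^2=1,\qquad \epsilon\le b\le h\le r,\tag{2.1}$$

and $b=h=r$ when $p_0\le2\beta+s$.

These scales have the following meaning. To check a candidate boundary to accuracy $\epsilon$, we average the labels within distance $b$ of a patch of width $h$. The standard deviation is about $(nbh^{s-1})^{-1/2}$. The bias can be of order $b$, because the slope of $g$ depends on the auxiliary variables, whose distribution may differ on the two sides of the candidate. Correcting each label with derivatives estimated at resolution $r$ reduces the bias to $br^{\beta-1}$. The derivative estimates may be very noisy, but their noise averages out.

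### 2.2. A kernel for derivative estimation

Let $\bar r=1/\lceil\Lambda^{-1/\beta}r^{-1}\rceil$, and partition $[0,1]$ into intervals of length $\bar r$. Let $K_1$ be the reproducing kernel, in $L^2[0,1]$, of the piecewise polynomials of degree at most $m$ on this partition. It is bounded by a constant times $1/\bar r$, and it vanishes unless its arguments lie in the same interval. We use the ANOVA kernel

$$K(\mathbf x,\mathbf u)=\sum_{S\subset\{1,\dots,p\},\ |S|\le p_0}\ \prod_{l\in S}\{K_1(x^l,u^l)-1\}.\tag{2.2}$$

Its reproducing kernel Hilbert space $\mathcal H_K$ is spanned by the tensor-product piecewise polynomials that involve at most $p_0$ variables. The norm $\|\cdot\|_K$ is the Lebesgue $L^2$-norm. Derivatives are taken piece by piece, so each $\partial_j$ maps $\mathcal H_K$ into itself.

### 2.3. Proposed formulation

Fix a direction $j$ and write $\mathbf x=(x^j,\mathbf v)$. For a candidate boundary $x^j=\psi(\mathbf v)$ and a set $E$ of values of $\mathbf v$, let

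$$J=\{i:\mathbf v_i\in E,\ |x_i^j-\psi(\mathbf v_i)|\le b\}.$$

Put $\lambda=\Lambda^{-1/(3\beta)}$. We look for weights $\mathbf w\in[0,\kappa]^n$ such that

$$\Big|\frac1n\sum_{i=1}^nw_if(\mathbf x_i)^2-\|f\|_K^2\Big|\le\lambda\|f\|_K^2\quad\text{for all }f\in\mathcal H_K,\qquad \sum_{i\in J}w_i\ge\frac{1}{\epsilon^2\log n}.\tag{2.3}$$

This is a semidefinite feasibility problem that does not involve the labels. If it has no solution, set $T(\psi,E)=0$. Otherwise, take the solution of least Euclidean norm, let $\widehat g$ minimize $\sum_{i=1}^nw_i\{y_i-f(\mathbf x_i)\}^2$ over $f\in\mathcal H_K$, and set

$$\widetilde y_i=y_i+\sum_{q=1}^m\frac{\{\psi(\mathbf v_i)-x_i^j\}^q}{q!}\,\partial_j^q\widehat g(\mathbf x_i),\qquad T(\psi,E)=\frac{\sum_{i\in J}w_i\widetilde y_i}{\sum_{i\in J}w_i}.\tag{2.4}$$

The corrected label $\widetilde y_i$ imitates an observation made on the candidate boundary. Combining design-based weights with a regression correction is familiar from causal inference; see Hirshberg and Wager (2021).

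Given a finite family $\mathcal F$ of candidates on a box $W$, define

$$E^{\pm}_{\psi,\psi'}=\Big\{\mathbf v\in W:\pm(\psi-\psi')(\mathbf v)\ge\tfrac14\sup_W|\psi-\psi'|\Big\}$$

and

$$\mathrm{Sel}(\mathcal F,W)=\operatorname*{argmin}_{\psi\in\mathcal F}\ \max_{\psi'\in\mathcal F,\ \pm}\ \big|T(\psi,E^{\pm}_{\psi,\psi'})\big|.\tag{2.5}$$

This adapts the minimum distance method of Yatracos (1985).

### 2.4. Computing algorithm

We describe the algorithm for two independent samples of size $n$. Splitting one sample in half changes only the constants.

A crude pilot estimate, specified in Appendix A.1, divides $\mathcal X$ into a fixed number of cubes $Q$ with centers $\mathbf x_Q$. For each cube it returns either a constant label or a *chart*. A chart consists of a direction $j$, a sign $\varsigma$, and a box $[x_Q^j-\tau,x_Q^j+\tau]\times V\supset Q$. Here $\tau$ is a constant and $V$ is the projection of $Q$ onto the other coordinates. If the pilot is accurate, the Bayes rule on this box is $\varsigma\,\mathrm{sign}\{x^j-\phi(\mathbf v)\}$ for a smooth function $\phi$ of at most $s-1$ variables.

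Divide each side of $V$ into $\lceil1/h\rceil$ equal intervals. For a set $S$ of $s-1$ coordinates other than $j$, an *$S$-cell* is a subset of $V$ obtained by confining each coordinate in $S$ to one interval. On an $S$-cell $W$, let $\mathcal F_W$ consist of the polynomials in $\mathbf v^S$ of degree at most $m$ that satisfy two conditions. Their coefficients at the center of $W$ lie in $n^{-1}\mathbb Z\cap[-\log n,\log n]$, and their constant term is within $2\tau/3$ of $x_Q^j$.

**Algorithm 1.**

1. Compute the pilot from the first sample.
2. In each chart and for each $S$, define $\psi_S$ to equal $\mathrm{Sel}(\mathcal F_W,W)$ on every $S$-cell $W$, using the first sample.
3. In each chart, compute $\widehat\phi=\mathrm{Sel}(\{\psi_S\}_S,V)$ using the second sample.
4. On a cube with a chart, set $\widehat f=\varsigma\,\mathrm{sign}\{x^j-\widehat\phi(\mathbf v)\}$. On the other cubes, use the constant label.
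5. Let $\widehat{\mathcal B}$ contain every chart direction, and every $l$ for which $\|\partial_l\widehat\phi\|_\infty>\Lambda^2h^{\beta-1}$ in some chart.

For fixed $p$ and $\beta$, the algorithm evaluates polynomially many statistics. Each requires one semidefinite program and one least squares fit.

## 3. Statistical Properties

Distances are measured in the maximum norm, and $|E|$ denotes the volume of a set $E$. Let $\|g\|_\beta$ be the smallest common bound on the partial derivatives of $g$ of orders $0,\dots,m$ and on the $(\beta-m)$-Hölder constants of those of order $m$. Fix integers $1\le s\le p_0\le p$ and constants $\beta>1$, $\kappa>1$, $L\ge3$ and $0<c_0\le1/8$.

**Assumption 1.** *$\rho_{\mathbf x}(E)\ge|E|/\kappa$ for every Borel set $E\subset\mathcal X$.*

**Assumption 2.** *$\|g\|_\beta\le L$.*

**Assumption 3.** *If $|g(\mathbf x)|\le c_0$, then some $j$ satisfies $c_0\le x^j\le1-c_0$ and $|\partial_jg(\mathbf x)|\ge c_0$. Moreover, $\rho_{\mathbf x}(|g|\le z)\le Lz$ for all $z>0$.*

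Assumption 1 is the lower half of the strong density assumption of Audibert and Tsybakov (2007). The first part of Assumption 3 is the usual requirement of a nonvanishing gradient on the boundary (Samworth (2012)), together with transversality to the faces of $\mathcal X$. The second part is the margin condition with exponent one.

Let $\mathcal P(s,p_0)$ be the class of distributions that satisfy Assumptions 1–3 with $|\mathcal B^*|\le s$ and $|\mathcal A^*|\le p_0$. Throughout, $n$ is sufficiently large, and $c,C>0$ depend only on the fixed constants. An event holds *with overwhelming probability* if its complement has probability $O(n^{-k})$ for every $k$, uniformly over the class.

**Theorem 1.** *Over $\mathcal P(s,p_0)$, the output of Algorithm 1 has the following properties with overwhelming probability.*

*(i) $\widehat f=f_{Bayes}$ at every point whose distance from $\Gamma$ exceeds $C\Lambda n^{-\gamma}$.*

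*(ii) $\{l:\theta_l\ge\Lambda^3n^{-\gamma(1-1/\beta)}\}\subset\widehat{\mathcal B}\subset\mathcal B^*$.*

*Moreover, $\sup_{\mathcal P(s,p_0)}\mathbb E\,\mathcal R(\widehat f)\le C\Lambda^2n^{-2\gamma}$.*

The absence of false positives requires no condition on signal strength. When $\widehat{\mathcal B}=\mathcal B^*$, the unselected coordinates of a new observation can be replaced by arbitrary fixed values. This does not affect (i), because neither the Bayes rule nor the distance from $\Gamma$ depends on them.

The next theorem shows that neither exponent can be improved. The infima are over all procedures.

**Theorem 2.** *(i) We have*

$$\inf_{\widetilde f}\ \sup_{\mathcal P(s,p_0)}\mathbb E\,\mathcal R(\widetilde f)\ge c\Lambda^{-4}n^{-2\gamma}.$$

*(ii) Let $s\ge2$, and let $\mathcal P'$ consist of the distributions in $\mathcal P(s,p_0)$ with $\theta_l\ge\Lambda^{-3}n^{-\gamma(1-1/\beta)}$ for all $l\in\mathcal B^*$. Then*

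$$\inf_{\widetilde{\mathcal B}}\ \sup_{\mathcal P'}P(\widetilde{\mathcal B}\ne\mathcal B^*)\ge\tfrac12-o(1).$$

*Part (ii) remains true if $\rho_{\mathbf x}$ is also required to have a density bounded by $\kappa$. So does part (i) when $s=1$ or $p_0\le2\beta+s$.*

The proof uses a prior under which the covariate density and the slope of $g$ are dependent. Observing an isolated covariate then shifts the posterior of the nearby slope by exactly the amount that conceals a displacement of the boundary. Priors that couple a design with a regression function appear in Robins et al. (2009). Aronow and Lopatto (2026) match local configurations under a rough design in order to study variance estimation. Our construction is also motivated by preferential sampling (Diggle, Menezes and Su (2010)).

We now consider discarding the unselected variables.

**Theorem 3.** *Let $p_0>s$. Suppose that $\widetilde f$ is given the set $\mathcal B^*$ and is trained only on $(\mathbf x_i^{\mathcal B^*},y_i)_{i=1}^n$. Then*

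$$\sup_{\mathcal P(s,p_0)}\mathbb E\,\mathcal R(\widetilde f)\ge c\,n^{-2\beta/(3\beta+s-1)}.$$

*This holds even among distributions with one auxiliary variable and a covariate density between $1/\kappa$ and $\kappa$.*

By (1.1), this exponent is strictly smaller than $2\gamma$. If $s<p<s+\beta-1$, it is also smaller than $2\gamma(p,p)=2\beta/(2\beta+p)$. In that range, refitting after perfect selection has a worse minimax rate than making no use of sparsity.

Finally, a linear Bayes rule behaves like a rule in one variable, however many nonzero coefficients it has. Linear Bayes rules arise in the binary choice model of Manski (1975).

**Corollary 1.** *Over the distributions in $\mathcal P(p_0,p_0)$ for which $\Gamma$ lies in a hyperplane, the minimax excess risk is $n^{-2\gamma_1+o(1)}$, where*

$$\gamma_1=\min\Big\{\frac{\beta}{2\beta+1},\ \frac13+\frac{\beta-1}{3p_0}\Big\}.$$

## 4. Examples

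Let $y=\mathrm{sign}\{x^1-\phi(x^2)+\sigma(x^3,\dots,x^{p_0})\,e\}$, where $e$ is independent logistic noise. Suppose that $\phi$ is smooth and nonconstant with values in $[1/4,3/4]$, and that $\sigma$ is smooth and positive. Then $\mathcal B^*=\{1,2\}$, and the variables on which $\sigma$ depends are auxiliary. Table 1 evaluates the exponents for $s=2$ and $\beta=5$.

**Table 1.** Exponents $a$ in the excess risk $n^{-a}$, for $s=2$ and $\beta=5$.

| $p_0$ | Classical plug-in rate on $\mathcal A^*$ | Limit for any refit on $\mathcal B^*$ | Minimax |
|---|---|---|---|
| 3 | 0.769 | 0.625 | 0.833 |
| 12 | 0.455 | 0.625 | 0.833 |
| 20 | 0.333 | 0.625 | 0.750 |
| 40 | 0.200 | 0.625 | 0.688 |

The first ten auxiliary variables do not change the minimax exponent. As $p_0$ grows, this exponent decreases toward the limit for refitting, but it never reaches that limit.

## 5. Conclusion

The variables needed to express the Bayes rule are not enough to learn it at the optimal rate. The two sparsity levels $s$ and $p_0$ together determine the exponents for classification and exact selection, and the variables outside $\mathcal A^*$ affect neither exponent.

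The results have several limitations. The dimension $p$ is fixed, the class parameters are treated as known, and the bounds match only up to factors $n^{o(1)}$. Algorithm 1 is designed to establish the rates and has not been tuned for practical use. For $s\ge2$ and $p_0>2\beta+s$, the lower bound on the excess risk uses densities that are large on thin sets. We have not determined whether an upper bound on the density improves the risk exponent in that case. By Theorem 2, it does not improve the selection exponent.

## A. Appendix

### A.1. Computational details

Choose $\tau\in(0,c_0]$ with $pL\tau^{\min(1,\beta-1)}\le c_0/4$. Put $c_1=c_0\tau/16$, and divide $\mathcal X$ into cubes of side $1/\lceil pL/c_1\rceil$. On each cube, $g$ differs from $g(\mathbf x_Q)$ by at most $c_1/2$.

The pilot consists of estimates $\check g$ and $\check g_j$ of $g$ and $\partial_jg$ at the centers, all accurate to within $c_1$ with overwhelming probability. Averages of labels over small cubes of fixed size, together with their difference quotients, have this property. This follows from Assumptions 1 and 2 and Hoeffding's inequality.

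If $|\check g(\mathbf x_Q)|>2c_1$, the cube receives the label $\mathrm{sign}\{\check g(\mathbf x_Q)\}$. Otherwise it receives a chart. The direction $j$ maximizes $|\check g_j(\mathbf x_Q)|$ subject to $c_0\le x_Q^j\le1-c_0$, and $\varsigma=\mathrm{sign}\{\check g_j(\mathbf x_Q)\}$. If no direction is admissible, the cube receives an arbitrary label.

**Lemma 1.** *(i) $\theta_l=0$ if and only if $\mathrm{sign}(g)$, with $\mathrm{sign}(0)=0$, does not depend on $x^l$.*

*(ii) Suppose that the pilot is accurate. On each labeled cube, $g$ has no zero and the label is correct. On each chart, $\varsigma\partial_jg\ge c_0/2$, $j\in\mathcal B^*$, and $\Gamma$ is the graph of a function $\phi$ on $V$. This function satisfies $|\phi-x_Q^j|\le\tau/2$ and $\|\phi\|_\beta\le C$, and it depends only on the variables in $\mathcal B^*\setminus\{j\}$.*

**Proof.** Near any point of $\Gamma$, Assumption 3 and the implicit function theorem represent $\Gamma$ as a graph $x^j=\phi(\mathbf v)$, with

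$$\partial_l\phi(\mathbf v)=-\frac{\partial_lg}{\partial_jg}\big(\phi(\mathbf v),\mathbf v\big).\tag{A.1}$$

If $\theta_l=0$, then $j\ne l$ and $\partial_l\phi=0$. On any line parallel to the $l$th axis, the zero set of $g$ is therefore both open and closed, so $\mathrm{sign}(g)$ is constant on the line. Conversely, if $\mathrm{sign}(g)$ does not depend on $x^l$, then $g$ vanishes on each such line that meets $\Gamma$. This gives $\theta_l=0$ and proves (i).

For (ii), if $|\check g(\mathbf x_Q)|>2c_1$, then $|g(\mathbf x_Q)|>c_1$, and the claim about labels follows. Otherwise $|g(\mathbf x_Q)|\le3c_1\le c_0$. An admissible direction then exists, and the chosen one satisfies $\varsigma\partial_jg(\mathbf x_Q)\ge c_0-2c_1\ge3c_0/4$. By the choice of $\tau$, $\varsigma\partial_jg\ge c_0/2$ on the chart. Since $|g(x_Q^j,\mathbf v)|\le4c_1$, there is a unique root $\phi(\mathbf v)$ in the chart, and it lies within $8c_1/c_0=\tau/2$ of $x_Q^j$. The remaining claims follow from (A.1) and its derivatives. ∎

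### A.2. Technical proofs

In the next two lemmas, candidates take values within $3\tau/4$ of $x_Q^j$. For large $n$, this holds for every candidate in Algorithm 1.

**Lemma 2.** *Fix a chart, a candidate $\psi$ and a Borel set $E\subset V$. The following hold with overwhelming probability, uniformly in these choices.*

*(i) If $|E|\ge ch^{s-1}$, for a fixed $c>0$, then (2.3) is feasible.*

*(ii) Whenever (2.3) is feasible,*

$$\Big|T(\psi,E)-\frac{\sum_{i\in J}w_i\,g(\psi(\mathbf v_i),\mathbf v_i)}{\sum_{i\in J}w_i}\Big|\le\Lambda\epsilon.$$

**Proof.** Define $\Sigma f=n^{-1}\sum_iw_if(\mathbf x_i)K(\mathbf x_i,\cdot)$ on $\mathcal H_K$. The first condition in (2.3) says that $\Sigma$ is within $\lambda$ of the identity $\mathrm{Id}$ in operator norm. Since $r^{-p_0}\le n$,

$$\dim\mathcal H_K\le\sup_{\mathbf x}K(\mathbf x,\mathbf x)\le C\bar r^{-p_0}\le Cn\Lambda^{-1/\beta}\le n.\tag{A.2}$$

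*Feasibility.* By Assumption 1, Lebesgue measure has a density $w^*\in[0,\kappa]$ with respect to $\rho_{\mathbf x}$. With $w_i=w^*(\mathbf x_i)$, we have $\mathbb E\Sigma=\mathrm{Id}$. By (A.2) and Lemma 5, the first condition in (2.3) fails with probability at most $2n\exp(-c\Lambda^{1/(3\beta)})$. By (2.1), the sum $\sum_{i\in J}w_i$ has mean $2nb|E|\ge c\epsilon^{-2}$. The scalar case of Lemma 5 then gives the second condition. This proves (i).

For (ii), condition on the covariates and let $\mathbf w$ be the chosen solution. The weighted least squares fit to a vector $\mathbf z\in\mathbb R^n$ is

$$\mathsf P\mathbf z=\Sigma^{-1}\frac1n\sum_iw_iz_iK(\mathbf x_i,\cdot).$$

*Stability in the supremum norm.* Consider a set obtained by confining $q\le p_0$ coordinates to intervals of the partition in Section 2.2. Its indicator lies in $\mathcal H_K$, so (2.3) bounds its weighted frequency by $2\bar r^q$. Expanding (2.2) therefore gives

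$$\sup_{\mathbf x}\frac1n\sum_iw_i|K(\mathbf x_i,\mathbf x)|\le C.$$

Also, (A.2) gives $\|f\|_K\le\|f\|_\infty\le\sqrt n\|f\|_K$ on $\mathcal H_K$. Hence

$$\|(\mathrm{Id}-\Sigma)^kf\|_\infty\le\min(C^k,\sqrt n\,\lambda^k)\,\|f\|_\infty.$$

Sum the Neumann series for $\Sigma^{-1}$, using the first bound up to $k=\lceil\log n/\log(1/\lambda)\rceil$ and the second thereafter. This gives

$$\|\mathsf P\mathbf z\|_\infty\le\Theta\max_i|z_i|,\qquad\Theta=\exp\{C(\log n)^{1/3}\}.\tag{A.3}$$

*Bias.* On each cube of side $\bar r$, let $g^\circ$ be the Taylor polynomial of $g$ of degree $m$ at the center. Then $g^\circ\in\mathcal H_K$, because $|\mathcal A^*|\le p_0$. Moreover, $\|\partial_j^q(g-g^\circ)\|_\infty\le C\bar r^{\beta-q}$ for $0\le q\le m$.

Let $\bar g$ be the conditional mean of $\widehat g$. The difference $\bar g-g^\circ$ is the fit to the values of $g-g^\circ$. Thus (A.3) and the polynomial inequality (A.10) yield $\|\partial_j^q(\bar g-g)\|_\infty\le C\Theta\bar r^{\beta-q}$. Since $b\le\bar r$, Taylor's formula gives, for $i\in J$,

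$$\big|\mathbb E\widetilde y_i-g(\psi(\mathbf v_i),\mathbf v_i)\big|\le Cb^\beta+C\Theta\, b\,\bar r^{\beta-1}\le C\Theta\Lambda^{1-1/\beta}\epsilon\le\frac{\Lambda\epsilon}{2}.$$

*Noise.* The statistic is linear in the labels, say $T=\sum_ia_iy_i$. Apply (2.4) to an arbitrary vector $\mathbf z$ in place of the labels. By (2.3), (A.10) and $b\le\bar r$,

$$\sum_{i\in J}w_i\widetilde z_i^{\,2}\le C\sum_iw_iz_i^2+Cn\sum_{q=1}^mb^{2q}\|\partial_j^q\mathsf P\mathbf z\|_K^2\le C\sum_iw_iz_i^2+Cn\|\mathsf P\mathbf z\|_K^2\le C\sum_iz_i^2.$$

The last step uses (2.3) and the fact that least squares is a contraction in the weighted empirical norm. By the Cauchy–Schwarz inequality,

$$\Big(\sum_ia_iz_i\Big)^2\le\frac{C\sum_iz_i^2}{\sum_{i\in J}w_i}.$$

Therefore $\sum_ia_i^2\le C\epsilon^2\log n$. By Hoeffding's inequality, a deviation of $\Lambda\epsilon/2$ from the conditional mean has probability at most $2\exp(-c\Lambda^2/\log n)$. ∎

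**Lemma 3.** *Consider a chart with the properties in Lemma 1(ii). Let $\mathcal F$ be a fixed family of at most $n^C$ candidates on a box $W\subset V$, and suppose that*

$$\max\big(|E^+_{\psi,\psi'}|,\,|E^-_{\psi,\psi'}|\big)\ge ch^{s-1}\quad\text{for all }\psi,\psi'\in\mathcal F.\tag{A.4}$$

*Put $e=\min_{\psi\in\mathcal F}\sup_W|\psi-\phi|$. Then, with overwhelming probability,*

$$\sup_W|\mathrm{Sel}(\mathcal F,W)-\phi|\le C(e+\Lambda\epsilon).$$

*Every family used in Algorithm 1 satisfies (A.4).*

**Proof.** By a union bound, the conclusions of Lemma 2 hold for all the statistics in (2.5). Let $\psi^*$ attain $e$. The criterion in (2.5) is at most $Le+\Lambda\epsilon$ at $\psi^*$, and hence also at the minimizer $\widehat\psi$.

Put $\delta=\sup_W|\widehat\psi-\psi^*|$. We may assume that $\delta>4e$. On the larger of the two sets $E^\pm_{\widehat\psi,\psi^*}$, the function $g(\widehat\psi(\mathbf v),\mathbf v)$ has constant sign and absolute value at least $(c_0/2)(\delta/4-e)$. The corresponding problem (2.3) is feasible. Therefore

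$$\frac{c_0}{2}\Big(\frac\delta4-e\Big)-\Lambda\epsilon\le Le+\Lambda\epsilon,$$

which proves the bound.

To verify (A.4), write $\Delta=\psi-\psi'$, and now let $\delta=\sup_W|\Delta|$. Choose $\mathbf v_0$ with $|\Delta(\mathbf v_0)|\ge0.9\delta$. By (A.10), $\Delta$ is $C\delta/h$-Lipschitz on each cube of the grid in Section 2.4.

In step 2 of the algorithm, $\Delta$ depends on at most $s-1$ coordinates. Hence $|\Delta|\ge\delta/4$ whenever these coordinates are within $ch$ of those of $\mathbf v_0$, and (A.4) follows.

In step 3, $\Delta=\psi_S-\psi_{S'}$ can depend on $2(s-1)$ coordinates. Let $\mathbf v[U]$ denote $\mathbf v$ with its coordinates in $U$ replaced by those of $\mathbf v_0$. For every $\mathbf v$,

$$\Delta(\mathbf v_0)=\Delta(\mathbf v[S])+\Delta(\mathbf v[S'])-\Delta(\mathbf v[S\cap S']).$$

Hence, for one of these three sets $U$, we have $|\Delta(\mathbf v[U])|\ge0.3\delta$ on at least a third of $V$. Moving the coordinates in $U$ by at most $ch$ within their intervals changes $\Delta$ by at most $0.05\delta$. Thus $|\Delta|\ge\delta/4$ on a set of volume at least $ch^{|U|}\ge ch^{s-1}$. ∎

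**Proof of Theorem 1.** Assume that the pilot is accurate. The number of possible charts is bounded, so a union bound accounts for their dependence on the first sample.

In a given chart, choose $S\supset\mathcal B^*\setminus\{j\}$ with $|S|=s-1$. On each $S$-cell $W$, round the coefficients of the Taylor polynomial of $\phi$ to $n^{-1}\mathbb Z$. The result belongs to $\mathcal F_W$. These polynomials form a function $\phi^\circ$ on $V$ with

$$\|\phi^\circ-\phi\|_\infty\le C\epsilon,\qquad\|\partial_l(\phi^\circ-\phi)\|_\infty\le Ch^{\beta-1}.$$

Applying Lemma 3 to every $S$-cell gives $\|\psi_S-\phi\|_\infty\le C\Lambda\epsilon$. Applying it again, conditionally on the first sample, gives $\|\widehat\phi-\phi\|_\infty\le C\Lambda\epsilon$. This proves (i). Wherever $\widehat f$ errs we then have $|g|\le C\Lambda\epsilon$, so the margin condition gives the risk bound.

Next, apply (A.10) to the piecewise polynomial $\widehat\phi-\phi^\circ$. It follows that

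$$\|\partial_l\widehat\phi-\partial_l\phi\|_\infty\le C\Lambda h^{\beta-1},\qquad h^{\beta-1}=n^{-\gamma(1-1/\beta)}.$$

If $l\notin\mathcal B^*$, then $l$ is never a chart direction and $\partial_l\phi=0$ in every chart, so $l$ is not selected. If $\theta_l\ge\Lambda^3h^{\beta-1}$, a point of $\Gamma$ that attains $\theta_l$ lies in a cube with a chart. Either $l$ is the direction of this chart, or (A.1) gives $\|\partial_l\phi\|_\infty\ge\theta_l/L$. In both cases $l$ is selected. ∎

**Proof of Theorem 2.** We construct priors indexed by binary vectors $\omega$ that determine the boundary, and show that the data reveal almost nothing about a typical coordinate of $\omega$.

*Step 1: the boundaries.* Put $t=x^1-1/2$ and $\epsilon'=\epsilon/\Lambda^2$. Fix an infinitely differentiable $\Psi:\mathbb R\to[0,1]$ that equals one on $[-1/2,1/2]$ and zero outside $(-1,1)$. Take $N$ disjoint boxes in $\mathcal X$,

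$$D_k=\{|t|<h,\ |x^l-c_k^l|<h\text{ for }2\le l\le s\},\qquad k=1,\dots,N.$$

For part (i), let $N=\lfloor1/(2h)\rfloor^{s-1}$. For part (ii), let $N=1$. For $\omega\in\{0,1\}^N$, define

$$\Phi_k=\epsilon'\,\Psi(t/h)\prod_{l=2}^s\Psi\{(x^l-c_k^l)/h\},\qquad G_\omega=t-\sum_k\omega_k\Phi_k.$$

Note that $\partial_1G_\omega=1+o(1)$ uniformly.

*Step 2: the conditional probabilities.* For each integer $j\ge0$ with $2^jb<h$, define a layer, a scale and an amplitude by

$$\mathcal L_j=\{2^jb\le|t|<2^{j+1}b\},\qquad r_j=\Lambda^{-1/\beta}2^{-j/(\beta-1)}r,\qquad\sigma_j=\frac{2\Lambda^{1/2}\epsilon'}{2^jb}.$$

There are $O(\log n)$ layers, and

$$r_j\ge\Lambda^{-1/\beta}h,\qquad\sigma_j=2\Lambda^{-1/2-1/\beta}r_j^{\beta-1}.\tag{A.5}$$

If $p_0\le2\beta+s$, there are no layers, and all sums and products over cubes below are empty. Otherwise $nr^{p_0}=1$ and $p_0-s>2\beta$.

Tile the space of the first $p_0$ coordinates by half-open cubes $Q$ of side $r_j$, leaving the other coordinates free. Put $Q^\circ=Q\cap\mathcal L_j$, and let $Q^+$ be the concentric cube of side $2r_j$. Let $\mathcal Q_j$ consist of the cubes for which $Q^\circ$ meets some $D_k$. There are at most $n^C$ such cubes in total, and their sets $Q^\circ$ are disjoint. For each $j$, any point lies in a bounded number of the sets $Q^+$.

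The function $\varphi_Q=\prod_{l\le p_0}\Psi\{(x^l-x_Q^l)/r_j\}$ equals one on $Q$ and zero outside $Q^+$. Given real coefficients $\xi_Q$, set

$$F_j=\sigma_j\sum_{Q\in\mathcal Q_j}\xi_Q\varphi_Q,\qquad F=\sum_jF_j,\qquad g=G_\omega e^F.$$

We claim that

$$\max_Q|\xi_Q|\le2\log^2n\quad\Longrightarrow\quad\|F\|_\infty=o(1)\ \text{ and }\ \|g-t\|_\beta=o(1).\tag{A.6}$$

Say that a function has *size $A$ at scale $z\le1$* if its derivatives of each order $q\le m+1$ are bounded by $CAz^{-q}$. Its norm $\|\cdot\|_\beta$ is then at most $CAz^{-\beta}$. Each $F_j$ has size $\sigma_j\log^2n$ at scale $r_j$, and these sizes sum to $o(1)$. Write

$$g-t=\sum_jt\,e^{F_0+\dots+F_{j-1}}(e^{F_j}-1)-e^F\sum_k\omega_k\Phi_k.$$

On the support of $F_j$ we have $|t|\le2h+2r_j\le C\Lambda^{1/\beta}r_j$. By (A.5), the $j$th summand has size $\Lambda^{-1/2}r_j^\beta\log^2n$ at scale $r_j$. The last term has size $\epsilon'$ at scale $\Lambda^{-1/\beta}h$. Hence

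$$\|g-t\|_\beta\le C\Lambda^{-1/2}\log^3n+C\Lambda^{-1},$$

which proves (A.6). When the premise of (A.6) fails, we truncate $g$ to $[-1,1]$ so that the labels remain well defined.

For $\mathbf x\in\mathcal L_j$, define

$$u(\mathbf x)=-\frac1{\sigma_j}\log\Big\{1-\frac1t\sum_k\Phi_k(\mathbf x)\Big\}.$$

Then $|u|\le\bar u:=\Lambda^{-1/2}$, and

$$G_\omega(\mathbf x)\exp\{\sigma_j\omega_ku(\mathbf x)\}=t\qquad\text{for }\mathbf x\in\mathcal L_j\cap D_k.\tag{A.7}$$

*Step 3: the covariate densities.* Put $a=(\log n)^{-2}$. For $Q\in\mathcal Q_j$, let $N_Q\le C(1+r_j/h)^{s-1}$ be the number of boxes $D_k$ that meet $Q^\circ$. Under a reference law, attach to each cube the following independent variables:

- $\xi_Q$, with the standard logistic density $\pi$;
- $R_Q$, uniform on $[1-a,1+a]$;
- $\zeta_Q$, uniform on $\{0,1\}$;
- $k_Q$, uniform on the indices of those $N_Q$ boxes;
- $\upsilon_Q$, uniform on $[-\bar u,\bar u]$.

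Let $\rho_Q=1$ outside $Q^+$. On $Q^+$, let

$$\rho_Q(\mathbf x)=R_Q\Big[1+a\zeta_QN_Q\,I\{\mathbf x\in Q^\circ\cap D_{k_Q},\ \upsilon_Q\text{ lies between }0\text{ and }u(\mathbf x)\}\Big].$$

The covariate density is $\rho=Z^{-1}\prod_Q\rho_Q$, where $Z$ is the normalizing constant.

At any point, the product of the relevant factors $R_Q$ is $1+O(a\log n)$. Therefore

$$1-o(1)\le\prod_Q\rho_Q\le\{1+o(1)\}(1+aU),\qquad U=\sum_QN_Q\,I_{Q^\circ\cap D_{k_Q}}.$$

Fix all coordinates except $(x^2,\dots,x^s)$. Only one layer $\mathcal L_j$ then contributes to $U$. Each of its cubes contributes an integral of at most $N_Q\min(2h,r_j)^{s-1}\le Cr_j^{s-1}$. Thus the integral of $U$ over a cube of side $z\ge r_0$ in these $s-1$ coordinates is at most $Cz^{s-1}$.

Taking $z=1$ shows that $Z=1+o(1)$, that $\rho\ge1-o(1)$, and that $x^1$ has marginal density $1+o(1)$. Taking $z=2r_0$ shows that, for $Q\in\mathcal Q_j$,

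$$n\rho_{\mathbf x}(Q^+)\le Cn\,r_0^{s-1}r_j^{p_0-s+1}\le C\Lambda^{-2}4^{-j}.\tag{A.8}$$

We also have $\rho=1+o(1)$ on $\{|t|<b\}$. The same holds on all of $\mathcal X$ if $N=1$ or if there are no layers.

Under the premise of (A.6), the resulting distribution belongs to $\mathcal P(s,p_0)$. Only the margin condition remains to be checked. For $z\le b/4$, the set $\{|g|\le z\}$ lies in $\{|t|<b\}$, and its sections in direction $x^1$ have length at most $\{2+o(1)\}z$. For $z>b/4$, it lies in $\{|t|\le(1+o(1))z\}$, because $\epsilon'=o(b)$. In both cases its probability is at most $3z$.

*Step 4: coupling the density with the slope.* Let $\nu=\lceil\sqrt{\log n}\rceil$. For $R$ uniform on $[1-a,1+a]$, there is a function $\chi$ on this interval with

$$\mathbb E\{\chi(R)R^q\}=I(q=1)\quad(0\le q\le\nu),\qquad\|\chi\|_\infty\le(C/a)^\nu.\tag{A.9}$$

To construct it, let $P_q$ be the Legendre polynomials and put $e_q(z)=\sqrt{2q+1}\,P_q\{(z-1)/a\}$. Take $\chi=\sum_{q\le\nu}e_q'(0)e_q$. By orthonormality, $\mathbb E\{\chi(R)f(R)\}=f'(0)$ for every polynomial $f$ of degree at most $\nu$. The bound in (A.9) follows because $|P_q|\le1$ on $[-1,1]$ and the absolute values of the coefficients of $P_q$ sum to at most $4^q$.

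For $|z|\le\bar u$, define

$$H(\xi,z)=\Big(1+\frac{a|z|}{4\bar u}\Big)\Big\{\frac{\pi(\xi-z)}{\pi(\xi)}-1\Big\},\qquad\Xi(\xi,z)=\frac{4\bar u}{a}\,\mathrm{sign}(z)\,\partial_zH(\xi,z).$$

Since $|\pi'/\pi|\le1$, we have $|\Xi|\le C\bar u/a$. Also, $\int\Xi(\xi,z)\pi(\xi)\,d\xi=0$ for every $z$.

Let $\Pi_\omega$ be the prior whose density with respect to the reference law is proportional to

$$Z^n\prod_Q\Big\{1+\omega_{k_Q}\,\chi(R_Q)\,(2\zeta_Q-1)\,\Xi(\xi_Q,\upsilon_Q)\Big\}.$$

Each factor is positive, since $(C/a)^{\nu+1}\Lambda^{-1/2}\to0$. Draw $(\rho,g)$ from $\Pi_\omega$, and then draw an independent, identically distributed sample of size $n$ from the resulting distribution. Let $n_Q$ be the number of sample points in $Q^+$. Call $\mathbf x_i$ *masked by $Q$* if $n_Q=1$ and $\mathbf x_i\in Q^\circ\cap D_k$ for some $k$.

**Lemma 4.** *The joint law of the covariates does not depend on $\omega$. Given covariates with $\max_Qn_Q\le\nu$, the coefficients can be written as $\xi_Q=\xi_Q^*+\mu_Q$, where the $\xi_Q^*$ are independent with density $\pi$. Here $\mu_Q=\omega_ku(\mathbf x_i)$ if $Q$ masks a point $\mathbf x_i\in D_k$, and $\mu_Q=0$ otherwise.*

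*Proof of Lemma 4.* The density $\rho$ does not involve the $\xi_Q$, and integrating out the $\xi_Q$ removes $\omega$ from the prior. This gives the first assertion.

In the joint law of the latent variables and the covariates, the factor $Z^n$ cancels the normalization of $\prod_i\rho(\mathbf x_i)$. The conditional law of the latent variables therefore factorizes over cubes. Let $\mathbb E_0$ denote reference expectation over $(R_Q,\zeta_Q,k_Q,\upsilon_Q)$. The conditional density of $\xi_Q$ is proportional to $\pi(\xi)\{M_0+M_1(\xi)\}$, where

$$M_0=\mathbb E_0\prod_i\rho_Q(\mathbf x_i),\qquad M_1(\xi)=\mathbb E_0\Big[\omega_{k_Q}\chi(R_Q)(2\zeta_Q-1)\Xi(\xi,\upsilon_Q)\prod_i\rho_Q(\mathbf x_i)\Big].$$

The product depends on $R_Q$ only through the factor $R_Q^{n_Q}$. By (A.9), $M_1=0$ unless $n_Q=1$. If $n_Q=1$ but $Q$ masks no point, then $M_1=0$ because $\mathbb E_0(2\zeta_Q-1)=0$.

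Finally, suppose that $Q$ masks $\mathbf x_i\in D_k$, and write $u=u(\mathbf x_i)$. Then

$$M_0=1+\frac{a|u|}{4\bar u},\qquad M_1(\xi)=\frac{\omega_ka}{4\bar u}\int_{\min(0,u)}^{\max(0,u)}\Xi(\xi,z)\,dz=\omega_kH(\xi,u).$$

Since $\omega_k\in\{0,1\}$, it follows that $\pi(\xi)\{M_0+M_1(\xi)\}=M_0\,\pi(\xi-\omega_ku)$. This proves Lemma 4.

*Step 5: the information in the labels.* Let $\mathcal G$ be the event that $\max_Qn_Q\le\nu$ and $\max_Q|\xi_Q^*|\le\log^2n$. By (A.8), $P(n_Q>\nu)\le\Lambda^{-\nu}$. Hence

$$P(\mathcal G^c)\le n^C\big(\Lambda^{-\nu}+2e^{-\log^2n}\big)\to0.$$

On $\mathcal G$, the premise of (A.6) holds, so the sampled distribution belongs to $\mathcal P(s,p_0)$.

Let $F^*$ be the function $F$ built from the coefficients $\xi_Q^*$. A nonzero shift $\mu_Q$ changes $F$ at only one sample point, namely the point that $Q$ masks. By (A.7),

$$g(\mathbf x_i)=\begin{cases}t_i\,e^{F^*(\mathbf x_i)}&\text{if }\mathbf x_i\text{ is masked},\\ G_\omega(\mathbf x_i)\,e^{F^*(\mathbf x_i)}&\text{otherwise.}\end{cases}$$

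Thus, given the covariates and $\xi^*$, the labels of masked points carry no information about $\omega$.

Let $m_k$ be the number of unmasked points in $D_k$. Such a point either has $|t|<b$, or lies in a set $Q^\circ$ for which $Q^+$ contains a second point. For both choices of $N$, Step 3 gives

$$\rho_{\mathbf x}\Big(\bigcup_kD_k\cap\{|t|<z\}\Big)\le CNh^{s-1}z.$$

Together with (A.8) and (2.1), this yields

$$\frac1N\sum_k\mathbb Em_k\le Cnbh^{s-1}\Big(1+\sum_j2^j4^{-j}\Big)\le C\epsilon^{-2}.$$

Now draw $\omega$ uniformly. On $\mathcal G$, it remains uniform given the covariates and $\xi^*$, by Lemma 4. Flipping $\omega_k$ changes at most $m_k$ label means, each by at most $2\epsilon'$, and all the means lie in $[-3/4,3/4]$. The Kullback–Leibler divergence between the two conditional laws of the labels is therefore at most $C\epsilon'^2m_k$. By the inequalities of Pinsker and Jensen, every estimator $\widetilde\omega$ satisfies

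$$\frac1N\sum_kP(\widetilde\omega_k\ne\omega_k,\ \mathcal G)\ge\frac12P(\mathcal G)-\Big(\frac{C\epsilon'^2}{N}\sum_k\mathbb Em_k\Big)^{1/2}\ge\frac12-o(1).$$

*Step 6: conclusion.* For (i), consider the set

$$\{\epsilon'/3\le t\le2\epsilon'/3,\ |x^l-c_k^l|\le h/2\text{ for }2\le l\le s\}.$$

On $\mathcal G$, the function $g$ has sign $1-2\omega_k$ on this set, and $|g|\ge\epsilon'/4$ there. Given a classifier $\widetilde f$, let $1-2\widetilde\omega_k$ be its majority value on the set under Lebesgue measure. Then, on $\mathcal G$,

$$\mathcal R(\widetilde f)\ge c\,\epsilon'^2h^{s-1}\sum_kI(\widetilde\omega_k\ne\omega_k).$$

Since $Nh^{s-1}\ge c$, Step 5 shows that the maximal risk is at least $c\epsilon'^2=c\Lambda^{-4}n^{-2\gamma}$.

For (ii), $\mathcal B^*$ equals $\{1\}$ when $\omega_1=0$, and $\{1,\dots,s\}$ when $\omega_1=1$. On $\Gamma$ we have $\partial_lg=e^F\partial_lG_\omega$. Hence, on $\mathcal G$, every nonzero $\theta_l$ is at least $c\epsilon'/h\ge\Lambda^{-3}h^{\beta-1}$, and the sampled distribution belongs to $\mathcal P'$. Recovering $\mathcal B^*$ determines $\omega_1$, so Step 5 proves (ii). The assertions about bounded densities follow from Step 3. ∎

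**Proof of Theorem 3.** Use the functions $G_\omega$ from Step 1 for part (i), with $h$ and $\epsilon'$ replaced by

$$h_1=n^{-1/(3\beta+s-1)},\qquad\epsilon_1=c_2h_1^\beta.$$

When $s\ge2$, fix $\omega_1=1$. Then $\mathcal B^*=\{1,\dots,s\}$ for every $\omega$ under consideration.

Choose $C_1>1$ with $12/(C_1-1)\le1-1/\kappa$. Put $z=x^{s+1}-1/2$, and define

$$g=G_\omega\cdot\Big(1+\frac z2\Big),\qquad\rho=1+24z\Delta_\omega,$$

where $\Delta_\omega=t/G_\omega-1$ if $|t|\ge C_1\epsilon_1$, and $\Delta_\omega=0$ otherwise. Since $|\Delta_\omega|\le1/(C_1-1)$, the density lies between $1/\kappa$ and $\kappa$. The vector $(x^1,\dots,x^s)$ is uniform, and $|g|\ge3|G_\omega|/4$, so the margin condition holds with constant $3$. The other assumptions hold when $c_2$ is small.

Integrating over $z$ gives

$$\mathbb E(y\mid x^1,\dots,x^s)=G_\omega(1+\Delta_\omega),$$

which equals $t$ whenever $|t|\ge C_1\epsilon_1$. Flipping $\omega_k$ thus changes this conditional mean by at most $\epsilon_1$, on a set of volume at most $C\epsilon_1h_1^{s-1}$. The divergence between the two laws of the reduced sample is at most $Cn\epsilon_1^3h_1^{s-1}=Cc_2^3$.

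For small $c_2$, Pinsker's inequality shows that each free coordinate of a uniform $\omega$ is misidentified with probability at least $1/4$. The argument of Step 6 then gives a maximal risk of at least $c\epsilon_1^2$. ∎

**Proof of Corollary 1.** For $s=1$, the boundaries in the proof of Theorem 2 are the hyperplanes $\{t=\omega_1\epsilon'\}$. This gives the lower bound, with $\gamma_1=\gamma(1,p_0)$.

For the upper bound, use the scales of Section 2.1 with $s=1$. In each chart, $\phi$ is affine with bounded coefficients. Let $\mathcal F$ consist of the affine functions on $V$ with coefficients in $n^{-1}\mathbb Z\cap[-\log n,\log n]$ and values within $3\tau/4$ of $x_Q^j$. It contains a function within $C/n$ of $\phi$.

The absolute difference of two affine functions is at least a quarter of its maximum on a subset of $V$ of volume at least $c$. Hence (A.4) holds with $s=1$. Neither Lemma 2 nor the first assertion of Lemma 3 uses the bound on $|\mathcal B^*|$. Therefore $\mathrm{Sel}(\mathcal F,V)$ is within $C\Lambda n^{-\gamma_1}$ of $\phi$ with overwhelming probability, and the margin condition gives the risk bound. ∎

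### A.3. Concentration and polynomial inequalities

The following is a consequence of the matrix Chernoff inequality (Tropp (2012, Theorem 1.1)).

**Lemma 5.** *Let $Z_1,\dots,Z_n$ be independent positive semidefinite $D\times D$ matrices with operator norms at most $B$, and suppose that $\sum_i\mathbb EZ_i=\mu\,\mathrm{Id}$. For $0<\lambda<1$,*

$$P\Big(\Big\|\sum_iZ_i-\mu\,\mathrm{Id}\Big\|>\lambda\mu\Big)\le2D\exp\Big(-\frac{\lambda^2\mu}{3B}\Big).$$

We use Hoeffding's inequality in the following form. For independent $y_i\in[-1,1]$,

$$P\Big\{\Big|\sum_ia_i(y_i-\mathbb Ey_i)\Big|>z\Big\}\le2\exp\Big(-\frac{z^2}{2\sum_ia_i^2}\Big).$$

Finally, a polynomial $f$ of degree at most $m$ on an interval of length $z$ satisfies

$$\|f^{(q)}\|\le Cz^{-q}\|f\|\tag{A.10}$$

in both the $L^2$-norm and the supremum norm. This follows by rescaling and the equivalence of norms in finite dimensions. We apply it to piecewise polynomials one coordinate and one piece at a time.
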